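# Optimal Coupling of the Batch in Sample-wise Stochastic Control with State-Independent Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

When the control acts on the diffusion, the sample-wise gradient given by the stochastic maximum principle has variance of order $N$ on a grid of $N$ steps. Sun and Bao remove this factor by averaging over $M=N$ independent Brownian paths. We ask how small the batch can be if its paths are allowed to be dependent.

We consider deterministic controls, the Euler scheme, a diffusion coefficient that does not depend on the state, and data whose first derivatives are Lipschitz in the state, uniformly in time. The sample gradients are averaged with equal weights. The joint law of the paths may depend on the diffusion coefficient and the current control, but not on the drift or the costs.

We prove that one plus the best worst-case variance with at most $M$ paths is of exact order $N^{1/(2M_*-1)}$, where $M_*$ is the largest power of two not exceeding $M$. The constants are independent of $M$ and $N$. Thus two paths give $N^{1/3}$, three do no better, four give $N^{1/7}$, and order $\log N$ paths are necessary and sufficient for bounded variance. For linear-quadratic problems the required number is $(1+o(1))\log_2\log N$. Under strong convexity, $K$ gradient steps with at most $\log_2N$ coupled paths have mean-square error $\mathcal O(1/K)$, up to the discretization bias.

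## 1 Introduction

The stochastic maximum principle (SMP) expresses the gradient of a control cost through a backward stochastic differential equation (BSDE). Gradient methods built on it, such as [4], solve this BSDE at every iteration. The sample-wise method of [2, 3] avoids the conditional expectations. It runs the adjoint $Y$ backward along one simulated path and sets

$$Z_n=\frac{Y_{n+1}\Delta W_n^{\top}}{h},\qquad h=\frac1N. \tag{1.1}$$

The resulting gradient is unbiased, but $Z_n$ has variance of order $N$. Sun and Bao [1] identify this as the dominant noise in the method. With $M$ independent paths per step, their bound on the mean-square sampling error after $K$ steps is $\mathcal O((1+N/M)/K)$, so they take $M=N$.

Unbiasedness only requires each path in the batch to be Brownian. The joint law is free, and changing it leaves the forward pass, the backward pass and the update as they are. This suggests the question studied here: *what is the best joint law for the batch, and how many paths does it need?*

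The growth of the variance in (1.1) is familiar from BSDE schemes and likelihood-ratio sensitivities. It can be removed by a control variate [6], or by reversing the increment that carries the weight [7, 8, 9]. These devices treat one date at a time. In the sample-wise method $Y_{n+1}$ depends on the whole path, so applying them directly takes a regression or an extra path for each of the $N$ dates. Sun [10] suggests that pooling samples across time in a regression may reduce the noise in $Z$. One can also integrate by parts, which replaces the weight by second derivatives of the data, as in the second-order adjoint of [5] or in [11]. None of these works addresses the best joint law for the batch.

Optimal couplings for Monte Carlo averages go back to Hammersley and Mauldon [12], and Rowland et al. [13] study them as a multi-marginal transport problem. Our construction uses known ingredients: the Brownian bridge decomposition [14], reflections at a fine scale [15, 16], and Hadamard sign patterns [17]. We know of no earlier rate for the best coupling of sample-wise gradients, and no earlier lower bound.

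We prove the following under Assumption 1 below. The batch is averaged with equal weights, and its law is chosen without knowledge of the drift and the costs. Put

$$M_*=2^{\lfloor\log_2M\rfloor},\qquad \gamma_M=\frac1{2M_*-1}.$$

1. An explicit batch of $M_*$ reflected copies of one Brownian path has variance at most $CN^{\gamma_M}$ (Theorem 4.4).

2. Every batch of $M$ Brownian paths, jointly Gaussian or not, has worst-case variance at least $cN^{\gamma_M}-1$. This already holds for scalar, strongly convex problems with linear dynamics (Theorem 4.6). Hence the batch size needed for bounded variance is $\Theta(\log N)$.

3. For linear-quadratic problems the lower bound has exponent $1/(2^M-1)$, and it is attained whenever a Hadamard matrix of order $M$ exists. The batch size needed is $(1+o(1))\log_2\log N$ (Theorems 4.7 and 4.8).

4. Under strong convexity, the sampling error $\mathcal O(1/K)$ of [1] is reached with at most $\log_2N$ paths in place of $N$ (Theorem 4.9).

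Section 2 fixes the setting and Section 3 describes the algorithm. The theorems are stated and proved in Section 4. Section 5 gives two examples that show how the answer changes with the rules, and Section 6 lists open questions.

## 2 Review of the control problem and the sample-wise gradient

We take the horizon to be $1$ and minimize, over deterministic controls with values in a closed convex set $U\subset\mathbb R^{d'}$,

$$J(u)=\mathbb E\Big[\int_0^1f(t,X_t,u_t)\,dt+g(X_1)\Big],\qquad dX_t=b(t,X_t,u_t)\,dt+\sigma(t,u_t)\,dW_t,\quad X_0=x_0 .$$

Here $X_t\in\mathbb R^d$ and $W_t\in\mathbb R^m$. As in the analysis of [1], $\sigma$ does not depend on the state. The symbol $|\cdot|$ is the Euclidean norm of a vector or array.

**Assumption 1.** The functions $b,\sigma,f,g$ are continuous, and continuously differentiable in $(x,u)$. There is $\Lambda\ge2$ such that, for all $t$ and all $u\in U$:

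i. $|x_0|$, $|b(t,0,u)|$, $|b_x|$, $|b_u|$, $|\sigma|$, $|\sigma_u|$, $|f_x(t,0,u)|$ and $|g_x(0)|$ are at most $\Lambda$, and $|f_u(t,0,u)|\le\Lambda(1+|u|)$;

ii. $b_x$, $f_x$, $f_u$ and $g_x$ are $\Lambda$-Lipschitz in $x$.

No modulus of continuity in time is imposed. Unless stated otherwise, $C$ depends only on $\Lambda,d,m,d'$. We call a problem *linear-quadratic* if $b$ is affine in $x$ and $f,g$ are polynomials of degree at most two in $x$.

### 2.1 The sample-wise gradient

Let $t_n=nh$, and let $\mathcal U^N=U^N$ be the set of piecewise constant controls, with norm $\|u\|^2=h\sum_n|u_n|^2$. Write $\Delta W_n=\sqrt h\,\xi_n$, so that $\xi=(\xi_0,\dots,\xi_{N-1})$ is standard Gaussian in $\mathbb R^{mN}$. With $\sigma_n=\sigma(t_n,u_n)$, the scheme is

$$
\begin{aligned}
X_{n+1}&=X_n+h\,b(t_n,X_n,u_n)+\sqrt h\,\sigma_n\xi_n, & X_0&=x_0,\\
Y_n&=Y_{n+1}+h\big(b_x(t_n,X_n,u_n)^\top Y_{n+1}+f_x(t_n,X_n,u_n)\big), & Y_N&=g_x(X_N).
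\end{aligned}\tag{2.1}
$$

The Hamiltonian is $H=b^\top y+\operatorname{tr}(\sigma^\top z)+f$. Its $u$-derivative at $(X_n,Y_{n+1},Z_n)$ is the sample-wise gradient

$$j'_n(\xi)=A_n(\xi)+h^{-1/2}\,\Sigma_n\big(Y_{n+1}(\xi),\xi_n\big), \tag{2.2}$$

where

$$A_n=b_u^\top Y_{n+1}+f_u,\qquad \Sigma_n(y,z)=\big(y^\top\partial_{u_i}\sigma(t_n,u_n)\,z\big)_{i\le d'} .$$

The map $\Sigma_n$ is bilinear, and $|\Sigma_n(y,z)|\le\Lambda|y||z|$.

By the chain rule, $j'$ is the gradient, for the norm $\|\cdot\|$, of the pathwise cost $h\sum_nf(t_n,X_n,u_n)+g(X_N)$. If $J_N(u)$ is the expectation of this cost, dominated convergence gives $\mathbb E\,j'(\xi)=J_N'(u)$. In [1] the term $A_n$ contains $Y_n$ in place of $Y_{n+1}$. This makes no difference to our variance bounds.

### 2.2 Batches

A *batch of size $M$* is a family $\xi^1,\dots,\xi^M$ of standard Gaussian vectors in $\mathbb R^{mN}$ with an arbitrary joint law. Its gradient and variance are

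$$G=\frac1M\sum_{i=1}^Mj'(\xi^i),\qquad \operatorname{Var}(G)=\mathbb E\|G-\mathbb EG\|^2 .$$

Every batch satisfies $\mathbb EG=J'_N(u)$.

A *sampling rule* chooses a batch as a function of $N$, $U$, $\sigma$ and the current control $u$. It does not see $b$, $f$ or $g$. For fixed $\Lambda,d,m,d'$, define

$$\mathcal V(N,M)=1+\inf_{\text{rules using at most }M\text{ paths}}\ \ \sup_{\text{problems},\ u\in\mathcal U^N}\operatorname{Var}(G), \tag{2.3}$$

where the problems range over those satisfying Assumption 1. Define $\mathcal V_{\rm LQ}(N,M)$ in the same way, using linear-quadratic problems only.

## 3 The algorithm

The idea is easiest to see for two paths. Let them agree on a grid of $q$ points and have opposite Brownian bridges in between. The common part has dimension of order $q$ and contributes variance of order $q$. The bridges have dimension of order $N$, but they are multiplied by the difference of the two adjoints, which is of order $1/q$. The total $q+N/q^2$ is smallest near $q=N^{1/3}$. With more paths, the same step is repeated on the common part.

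Fix $u\in\mathcal U^N$. For $v\in\mathbb R^{mN}$ and an integer $\ell\ge0$, put

$$B_n(v)=\sqrt h\sum_{r<n}\sigma_rv_r,\qquad \mathcal T_\ell=\{\lfloor iN2^{-\ell}\rfloor:0\le i\le2^\ell\}.$$

Let $\Pi_\ell$ be the orthogonal projection with kernel $\{v:B_n(v)=0\text{ for all }n\in\mathcal T_\ell\}$. Its range increases with $\ell$, and $\operatorname{rank}\Pi_\ell\le d\,2^\ell$. On a block $I=\{n_0,\dots,n_1-1\}$ between consecutive points $n_0<n_1$ of $\mathcal T_\ell$,

$$(\Pi_\ell\xi)_n=\sigma_n^\top\Big(\sum_{r\in I}\sigma_r\sigma_r^\top\Big)^{+}\sum_{r\in I}\sigma_r\xi_r ,$$

where $+$ denotes the pseudoinverse. So $\Pi_\ell\xi$ costs $\mathcal O(N)$ operations.

Given an integer $L\ge0$, set

$$\beta=N^{1/(2^{L+1}-1)},\qquad \ell_j=j+\big\lceil(2^{j+1}-1)\log_2\beta\big\rceil\quad(0\le j\le L). \tag{3.1}$$

Let $Q_j=\Pi_{\ell_j}$ for $j<L$, and $Q_L=\mathrm{Id}$. Put $P_0=Q_0$ and $P_j=Q_j-Q_{j-1}$ for $j\ge1$. The $P_j$ are mutually orthogonal projections with sum $\mathrm{Id}$. The *reflected batch* of size $2^L$ is

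$$\xi^\varepsilon=P_0\xi+\sum_{j=1}^L\varepsilon_jP_j\xi,\qquad \varepsilon\in\{-1,1\}^L. \tag{3.2}$$

Each $\xi^\varepsilon$ is an orthogonal image of $\xi$, hence standard Gaussian.

**Algorithm 1 (projection algorithm with a reflected batch).** Choose $L$, an initial control $u^0\in\mathcal U^N$ and steps $\eta_k$. For $k=0,\dots,K-1$:

1. Draw one new standard Gaussian vector $\xi$, and form the batch (3.2) for the control $u^k$.
2. Solve (2.1) along each of the $2^L$ paths, and average (2.2) to obtain $G^k$.
3. Let $u^{k+1}$ be the projection of $u^k-\eta_kG^k$ onto $\mathcal U^N$.

Suppose that $H$ is $\frac12|u|^2$ plus an affine function of $u$. Its unconstrained minimizer is then $u-H_u$. In that case Algorithm 1 with $\eta_k=1-\rho$ is the damped contraction of [1], followed by a projection.

## 4 Proof of the variance bounds and of convergence

The following assumption is used only in Section 4.4.

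**Assumption 2.** There are $\lambda>0$, $\epsilon_N\ge0$ and $\bar u\in\mathcal U^N$ such that

$$\langle J_N'(u),u-\bar u\rangle\ge\lambda\|u-\bar u\|^2-\epsilon_N\|u-\bar u\|\qquad\text{for all }u\in\mathcal U^N .$$

**Remark.** If $J_N$ is $\lambda$-strongly convex, this holds with $\bar u$ its minimizer and $\epsilon_N=0$. If $J$ is $\lambda$-strongly convex, as in [1], it holds with $\bar u$ the minimizer of $J$ on $\mathcal U^N$ and $\epsilon_N=\sup_{u\in\mathcal U^N}\|J'(u)-J'_N(u)\|$, provided this is finite. The discretization bias $\epsilon_N$ does not depend on the batch.

We need two elementary propositions, proved in the appendix. The first says that the adjoint reacts weakly to perturbations that vanish on a grid.

**Proposition 4.1.** Let Assumption 1 hold and put $\Gamma(\xi)=1+\max_n|B_n(\xi)|$. Then $\mathbb E\,\Gamma(\xi)^4\le C$ and $\max_n(|X_n|+|Y_n|)\le C\,\Gamma(\xi)$. If $\Pi_\ell v=0$, then

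$$\max_n|Y_n(\xi+v)-Y_n(\xi)|\le C\,2^{-\ell}\,\Gamma(\xi)\,|v| .$$

The second approximates a sign by a trigonometric sum.

**Proposition 4.2.** Let $z,z'$ be independent standard normal variables, let $\alpha\ge1$, and put $w=z\cos(\alpha z')$.

i. $\mathbb P(|w|\le t^2)\le5t$ for all $t>0$.

ii. For each integer $D\ge1$ there is a real-valued finite sum $s=\sum c_{\omega,\omega'}e^{\mathrm i(\omega z+\omega'z')}$, with $|\omega|\le D$ and $|\omega'|\le D\alpha$, such that

$$|s|\le1,\qquad \sum|c_{\omega,\omega'}|\le4D^3,\qquad \mathbb E|s-\operatorname{sgn}w|\le25D^{-1/2}.$$

### 4.1 Proof of the upper bound, the reflected batch

For an orthogonal projection $P$, let $R=\mathrm{Id}-2P$ be the associated reflection, and define

$$T_P(\xi)_n=h^{-1/2}\,\Sigma_n\Big(\frac{Y_{n+1}(\xi)-Y_{n+1}(R\xi)}2,\ (P\xi)_n\Big). \tag{4.1}$$

**Lemma 4.3.** Under Assumption 1, if $\Pi_\ell P=0$, then $\mathbb E\|T_P(\xi)\|^2\le C\,4^{-\ell}\operatorname{rank}P$.

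*Proof.* The Gaussian Poincaré inequality states that $\operatorname{Var}F\le\mathbb E|\nabla F|^2$ for a locally Lipschitz function $F$ of a standard Gaussian vector. Suppose that $\mathbb EF=0$ and $F\in L^4$. Applying the inequality to $F$ and to $F^2$ gives

$$\|F\|_{L^4}^4\le\|\nabla F\|_{L^4}^4+4\|F\|_{L^4}^2\|\nabla F\|_{L^4}^2 ,$$

and therefore $\mathbb EF^4\le25\,\mathbb E|\nabla F|^4$.

Let $\tilde Y_n=\frac12(Y_n(\xi)-Y_n(R\xi))$, and condition on $(\mathrm{Id}-P)\xi$. Each coordinate of $\tilde Y_n$ is then an odd function of $P\xi$, which is standard Gaussian in the range of $P$. By Proposition 4.1, its gradient along that range is at most $C2^{-\ell}(\Gamma(\xi)+\Gamma(R\xi))$. Hence $\mathbb E|\tilde Y_n|^4\le C\,16^{-\ell}$.

A centered Gaussian vector $\chi$ satisfies $\mathbb E|\chi|^4\le3(\mathbb E|\chi|^2)^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|T_P\|^2\le\Lambda^2\sum_n\big(\mathbb E|\tilde Y_{n+1}|^4\big)^{1/2}\big(\mathbb E|(P\xi)_n|^4\big)^{1/2}\le C4^{-\ell}\sum_n\mathbb E|(P\xi)_n|^2 .$$

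The last sum equals $\operatorname{rank}P$. ∎

**Theorem 4.4.** Let Assumption 1 hold. For every $N$, every $u\in\mathcal U^N$ and every $M=2^L$, the reflected batch satisfies

$$\operatorname{Var}(G)\le CN^{1/(2M-1)},\qquad \mathbb E\|G\|^2\le C\big(N^{1/(2M-1)}+\|u\|^2\big).$$

*Proof.* Put $F_j(\xi)_n=h^{-1/2}\Sigma_n(Y_{n+1}(\xi),(P_j\xi)_n)$, so that $j'=A+\sum_{j=0}^LF_j$. For $j\ge1$, the reflection $R_j=\mathrm{Id}-2P_j$ permutes the batch, and

$$\tfrac12\big(F_j(\xi)+F_j(R_j\xi)\big)=T_{P_j}(\xi). \tag{4.2}$$

It follows that

$$G=2^{-L}\sum_\varepsilon\Big(A+F_0+\sum_{j=1}^LT_{P_j}\Big)(\xi^\varepsilon).$$

Let $A^0_n=f_u(t_n,0,u_n)$, which is deterministic. Proposition 4.1 gives $\mathbb E\|A-A^0\|^2\le C$. With the Cauchy–Schwarz step of Lemma 4.3, it also gives $\mathbb E\|F_0\|^2\le C\operatorname{rank}P_0$.

We have $\operatorname{rank}P_j\le C2^{\ell_j}$ for all $j$. For $j=L$ this holds because $2^{\ell_L}\ge N$. By (3.1), $2^{\ell_0}\le2\beta$, and for $j\ge1$,

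$$2^{\ell_j}4^{-\ell_{j-1}}\le\frac{2^{j+1}\beta^{2^{j+1}-1}}{4^{j-1}\beta^{2^{j+1}-2}}=8\cdot2^{-j}\beta .$$

Since $\Pi_{\ell_{j-1}}P_j=0$, Lemma 4.3 and Minkowski's inequality yield

$$\big(\mathbb E\|G-A^0\|^2\big)^{1/2}\le C+C\sqrt\beta\sum_{j=0}^L2^{-j/2}\le C\sqrt\beta .$$

Both claims follow, because $\beta=N^{1/(2M-1)}$ and $\|A^0\|\le\Lambda(1+\|u\|)$. ∎

### 4.2 Proof of the lower bound, arbitrary batches

A *test problem* is a scalar problem with $U=[-2,2]$ and

$$dX_t=a(t)X_t\,dt+u_t\,dW_t,\quad X_0=0,\qquad J(u)=\frac12\int_0^1u_t^2\,dt+\mathbb E\,g(X_1), \tag{4.3}$$

where $a$ and $g$ are smooth, $|a|\le1$, $|g'(0)|\le1$ and $0\le g''\le2$. Test problems satisfy Assumption 1 with $\Lambda=2$. The state is linear in $u$, so $J$ and $J_N$ are $1$-strongly convex. We evaluate all of them at $u\equiv1$. A sampling rule must therefore use the same batch for all of them.

Fix a batch $\xi^1,\dots,\xi^M$ in $\mathbb R^N$, and let $\nu$ be its empirical measure:

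$$\nu(\phi)=\frac1M\sum_i\phi(\xi^i).$$

The only distributional property we use is $\mathbb E\,\nu(\phi)=\mathbb E\,\phi(\xi)$.

Let $V$ be one plus the supremum of $\operatorname{Var}(G)$ over all test problems. Let $V_{\rm LQ}$ be the same quantity for test problems with quadratic $g$. Both are finite, by Jensen's inequality and Theorem 4.4 with $L=0$.

The plan is as follows. If $V$ is small, we find variables $w_1,w_2,\dots$ that are nearly martingale differences under $\nu$. Each one lets us halve a nonempty part of the batch, and this can happen at most $\log_2M$ times.

We use the coordinates of $\xi$ in the orthonormal discrete cosine basis:

$$z_0=\sqrt h\sum_n\xi_n,\qquad z_p=\sqrt{2h}\sum_n\cos\big(\pi p(n+\tfrac12)h\big)\xi_n\quad(1\le p<N).$$

For $q<N$, call a linear form $\psi=\alpha z_0+\sum_{p=1}^q\omega_pz_p$ *admissible* if $\alpha\ge2$ and $\sum_pp|\omega_p|\le\alpha/10$.

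**Lemma 4.5.** For every admissible form $\psi$ and every $\theta\in\mathbb R$,

$$\sum_{q<p<N}\mathbb E\big[\nu(\sin(\psi+\theta)\,z_p)^2\big]\le3\alpha^2V,\qquad \sum_{q<p<N}\mathbb E\big[\nu(\psi z_p)^2\big]\le3\alpha^2V_{\rm LQ}.$$

*Proof.* Write $\psi=\sqrt h\sum_n\zeta_n\xi_n$, where $\zeta_n=\alpha+\sqrt2\sum_p\omega_p\cos(\pi p(n+\frac12)h)$. Admissibility gives

$$|\zeta_n-\alpha|\le0.15\,\alpha,\qquad |\zeta_{n-1}-\zeta_n|\le0.45\,\alpha h .$$

So there is a smooth $a$ with $|a|\le1$ and $1+ha(t_n)=\zeta_{n-1}/\zeta_n$ for $1\le n<N$. Put $\kappa=\zeta_{N-1}\ge1$. For this $a$, the scheme (2.1) gives $X_N=\psi/\kappa$ and $Y_{n+1}=(\zeta_n/\kappa)\,g'(X_N)$. Hence

$$G_n=1+h^{-1/2}\,\frac{\zeta_n}\kappa\,\nu\big(g'(\psi/\kappa)\,\xi_n\big). \tag{4.4}$$

The two choices $g'_\pm(x)=x\pm\kappa^{-1}\sin(\kappa x+\theta)$ define test problems. With $\Phi=\sin(\psi+\theta)$, half the difference of their gradients is $h^{-1/2}\zeta_n\kappa^{-2}\nu(\Phi\xi_n)$. This vector has variance at most $V$, so

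$$\sum_n\operatorname{Var}\nu(\Phi\xi_n)\le V\max_n\frac{\kappa^4}{\zeta_n^2}\le3\alpha^2V .$$

By orthonormality, the left side equals $\sum_p\operatorname{Var}\nu(\Phi z_p)$. For $p>q$, the variable $z_p$ is independent of $\Phi$, so $\mathbb E\,\nu(\Phi z_p)=0$. This proves the first bound. The second follows in the same way from (4.4), with $g'(x)=x$ and $\Phi=\psi$. ∎

Both lower bounds use the same scales. Put $D_l=2^{50l}$ and $\delta_l=4^{-l}/40$. Given $v\ge1$, define

$$q_0=1,\qquad q_l=q_{l-1}+\big\lceil D_l^{8l}\,v\,q_{l-1}^2\big\rceil. \tag{4.5}$$

Then $\log_2q_l\le402\,l^2+\log_2v+2\log_2q_{l-1}$. Since $\sum_{l\ge1}l^22^{-l}<\infty$, there is an absolute constant $c>0$ such that

$$q_L\le(v/c)^{2^L-1}\qquad\text{for all }L\ge1. \tag{4.6}$$

**Theorem 4.6.** Every batch of size $M$ in $\mathbb R^N$ satisfies $V\ge cN^{\gamma_M}$.

*Proof.* Take $v=V$ in (4.5). We show that

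$$q_L<N\quad\Longrightarrow\quad M\ge2^L. \tag{4.7}$$

For $L=\lfloor\log_2M\rfloor+1$ this forces $q_L\ge N$. Since $2^L-1=1/\gamma_M$, the theorem then follows from (4.6). So assume that $q_L<N$.

*Step 1: nearly martingale differences.* Put $\alpha_l=11\,lD_lq_{l-1}$, and note that $\alpha_l\le q_l$. We choose deterministic indices $p_l\in(q_{l-1},q_l]$ for $1\le l\le L$, and set

$$w_l=z_{p_l}\cos(\alpha_lz_0),\qquad S_l=\operatorname{sgn}w_l,\qquad S_I=\prod_{r\in I}S_r .$$

The indices will be chosen so that

$$\mathbb E\,|\nu(S_Iw_l)|\le25\,l\,D_l^{-1/2}\qquad\text{for all }I\subset\{1,\dots,l-1\}. \tag{4.8}$$

Suppose that $p_1,\dots,p_{l-1}$ have been chosen, and abbreviate $D=D_l$ and $q=q_{l-1}$. For each $r<l$, let $s_r$ be the approximation of $S_r$ given by Proposition 4.2 with this value of $D$. Put $s_I=\prod_{r\in I}s_r$.

Expand $s_I\cos(\alpha_lz_0)=\operatorname{Re}(s_Ie^{\mathrm i\alpha_lz_0})$. The result is a linear combination of functions $\sin(\psi+\theta)$, and the absolute values of the coefficients sum to at most $(4D^3)^{l-1}$. Since $p_r\le q$ and $\alpha_r\le q$ for $r<l$, each form $\psi$ in this combination satisfies

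$$10\,lDq\le\alpha\le12\,lDq,\qquad \sum_pp|\omega_p|\le lDq .$$

So all these forms are admissible. By Lemma 4.5 and Minkowski's inequality,

$$\sum_I\sum_{q<p<N}\mathbb E\big[\nu(s_I\cos(\alpha_lz_0)\,z_p)^2\big]\le2^{l-1}(4D^3)^{2(l-1)}\cdot3\,(12\,lDq)^2\,V\le D^{8l-1}Vq^2 .$$

The interval $(q,q_l]$ contains at least $D^{8l}Vq^2$ indices, all below $N$. One of them, which we call $p_l$, therefore satisfies

$$\sum_I\mathbb E[\nu(s_Iw_l)^2]\le1/D .$$

Moreover $|w_l|\le|z_{p_l}|$, and $z_{p_l}$ is independent of $S_I-s_I$. Since all factors of $S_I$ and $s_I$ are bounded by one,

$$\mathbb E\,|\nu((S_I-s_I)w_l)|\le\mathbb E|S_I-s_I|\le25(l-1)D^{-1/2}.$$

These two bounds give (4.8).

*Step 2: a good realization.* For each $l\le L$, consider the conditions

$$\nu\big(|w_l|\le\delta_l^2\big)\le2^{-l-1},\qquad \max_{I\subset\{1,\dots,l-1\}}|\nu(S_Iw_l)|<2^{-l-1}\delta_l^2. \tag{4.9}$$

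By Markov's inequality and Proposition 4.2(i), the first fails with probability at most $5\delta_l2^{l+1}=2^{-l-2}$. By (4.8), the second fails with probability at most

$$2^{l-1}\cdot25\,lD_l^{-1/2}\cdot2^{l+1}\delta_l^{-2}=40000\,l\,2^{-19l}\le2^{-l-2}.$$

These probabilities sum to at most $1/2$. We can therefore fix a realization of the batch for which (4.9) holds for all $l\le L$, and $w_l(\xi^i)\ne0$ for all $i$ and $l$.

*Step 3: halving.* We construct sets $E_0,\dots,E_L$ with

$$0<\nu(E_l)\le2^{-l},$$

where $E_l$ is defined by prescribing some of the signs $S_1,\dots,S_l$. Take $E_0=\mathbb R^N$. If $\nu(E_{l-1})\le2^{-l}$, take $E_l=E_{l-1}$.

Suppose instead that $\nu(E_{l-1})>2^{-l}$. On the batch, the indicator of $E_{l-1}$ is a product of factors $(1\pm S_r)/2$. It is thus an average of functions $\pm S_I$ with $I\subset\{1,\dots,l-1\}$. The two conditions in (4.9) give

$$|\nu(\mathbf 1_{E_{l-1}}w_l)|<2^{-l-1}\delta_l^2\le\nu(\mathbf 1_{E_{l-1}}|w_l|).$$

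Hence $w_l$ takes both signs on the points of the batch that lie in $E_{l-1}$. Let $E_l$ be the lighter of the two sets $E_{l-1}\cap\{S_l=\pm1\}$. Its mass is positive and at most $\nu(E_{l-1})/2\le2^{-l}$.

A set of positive $\nu$-mass has mass at least $1/M$. So $1/M\le\nu(E_L)\le2^{-L}$, which proves (4.7). ∎

### 4.3 The linear-quadratic case and the optimal batch size

A Hadamard matrix is a square matrix with entries $\pm1$ and orthogonal columns. By changing the signs of rows, we may assume that its first column consists of ones. For such a matrix of order $M$, take $L=M-1$ in (3.1). The *Hadamard batch* consists of the $M$ vectors (3.2) for which $(1,\varepsilon)$ is a row of the matrix.

**Theorem 4.7.**

i. For a linear-quadratic problem satisfying Assumption 1 and any $u\in\mathcal U^N$, a Hadamard batch of size $M$ has $\operatorname{Var}(G)\le CN^{1/(2^M-1)}$.

ii. Every batch of size $M$ in $\mathbb R^N$ satisfies $V_{\rm LQ}\ge cN^{1/(2^M-1)}$.

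*Proof.* (i) Here $X_n$ and $Y_n$ are affine in $\xi$, so $j'(\xi^\varepsilon)$ is a polynomial of degree at most two in $\varepsilon$. By orthogonality of the columns, such a polynomial has the same average over the rows as over all of $\{-1,1\}^{M-1}$. Thus $G$ equals the gradient of the reflected batch of size $2^{M-1}$, and Theorem 4.4 applies.

(ii) Take $v=V_{\rm LQ}$ in (4.5). By (4.6) it suffices to show that $q_M\ge N$. Suppose that $q_M<N$.

Half the difference of the gradients for $a=0$ and $g'(x)=x\pm1$ is $h^{-1/2}\nu(\xi_n)$. Hence

$$\sum_p\mathbb E[\nu(z_p)^2]\le v .$$

For $1\le p'\le q<N$, the two forms $10p'z_0\pm z_{p'}$ are admissible. Applying Lemma 4.5 to both and taking half the difference gives

$$\sum_{q<p<N}\mathbb E[\nu(z_{p'}z_p)^2]\le300\,q^2v .$$

Put $w_0=1$. Suppose that $w_r=z_{p_r}$, with $p_r\le q_{l-1}$, has been chosen for $1\le r<l$. Then

$$\sum_{r=0}^{l-1}\ \sum_{q_{l-1}<p<N}\mathbb E[\nu(w_rz_p)^2]\le300\,l\,v\,q_{l-1}^2 .$$

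So there is $p_l\in(q_{l-1},q_l]$ such that $w_l=z_{p_l}$ satisfies $\sum_{r<l}\mathbb E[\nu(w_rw_l)^2]\le1/D_l$. Continue up to $l=M$.

By Markov's inequality, each of the conditions

$$\nu(|w_l|\le\delta_l)\le\tfrac12,\qquad \max_{r<l}|\nu(w_rw_l)|\le\tfrac12\,4^{-l}\delta_l^2$$

fails with probability at most $2^{-l-2}$. Fix a realization for which all of them hold. Then $\nu(w_r^2)\ge\delta_l^2/2$ whenever $r\le l$.

Normalize $w_0,\dots,w_M$ in $L^2(\nu)$. Their Gram matrix has unit diagonal, and its off-diagonal $(r,l)$ entry has modulus at most $4^{-\max(r,l)}$. In row $l$ these moduli sum to at most $(l+\frac13)4^{-l}<1$, so the matrix is invertible. We have found $M+1$ linearly independent vectors in $L^2(\nu)$, which has dimension at most $M$. This is a contradiction. ∎

We can now state the main theorem.

**Theorem 4.8.** Let $\mathcal V$ and $\mathcal V_{\rm LQ}$ be defined by (2.3). For all $N,M\ge1$,

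$$cN^{\gamma_M}\le\mathcal V(N,M)\le CN^{\gamma_M}.$$

Moreover, there is $v_0=v_0(\Lambda,d,m,d')$ such that, for each fixed $v\ge v_0$ and as $N\to\infty$,

$$\min\{M:\mathcal V(N,M)\le v\}=\Theta(\log N),$$

$$\min\{M:\mathcal V_{\rm LQ}(N,M)\le v\}=(1+o(1))\log_2\log N .$$

*Proof.* The upper bound is Theorem 4.4 with $M_*$ paths. For the lower bound, place the test problems in the first coordinates of the state, the noise and the control. The first noise coordinates of a batch form a batch in $\mathbb R^N$. Now apply Theorem 4.6, noting that $\gamma_M$ is nonincreasing in $M$.

Since $1/(2M)\le\gamma_M\le1/M$, the first asymptotic statement follows by taking logarithms.

If $\mathcal V_{\rm LQ}(N,M)\le v$, Theorem 4.7(ii) gives $M\ge\log_2\log N-\mathcal O(1)$. Conversely, by Theorem 4.7(i), every Hadamard batch of size at least $\log_2\log_2N$ has variance at most $4C$. Hadamard matrices of order $p+1$ exist for all primes $p\equiv3\pmod 4$ [18]. The ratio of consecutive such primes tends to one, by the prime number theorem for arithmetic progressions. This gives the second statement. ∎

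### 4.4 Convergence of the algorithm

**Theorem 4.9.** Let Assumptions 1 and 2 hold, and run Algorithm 1 with $M=2^L$ paths. There are positive constants $\eta_*$, $k_0$ and $C$, depending only on $\Lambda$, $\lambda$, the dimensions and a bound for $\|u^0\|+\|\bar u\|$, with the following properties.

i. If $\eta_k=4/(\lambda(k+k_0))$, then for $K\ge1$,

$$\mathbb E\|u^K-\bar u\|^2\le C\Big(\frac{N^{1/(2M-1)}}K+\epsilon_N^2\Big).$$

ii. If $\eta_k=\eta\in(0,\eta_*]$, then

$$\mathbb E\|u^K-\bar u\|^2\le C\Big((1-\lambda\eta/2)^K+\eta N^{1/(2M-1)}+\epsilon_N^2\Big).$$

*Proof.* This is the standard stochastic gradient argument, also used in [1, 2]. Put $\beta=N^{1/(2M-1)}$. Given $u^k$, the vector $G^k$ has mean $J_N'(u^k)$. By Theorem 4.4, its conditional second moment is at most $C_1(\beta+\|u^k-\bar u\|^2)$. Assumption 2 implies

$$2\langle J_N'(u),u-\bar u\rangle\ge\lambda\|u-\bar u\|^2-\epsilon_N^2/\lambda .$$

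Set $\eta_*=\min\{\lambda/(2C_1),2/\lambda\}$ and $e_k=\mathbb E\|u^k-\bar u\|^2-2\epsilon_N^2/\lambda^2$. The projection is nonexpansive, so for $\eta_k\le\eta_*$,

$$e_{k+1}\le(1-\lambda\eta_k/2)\,e_k+C_1\beta\eta_k^2 .$$

Summing a geometric series proves (ii). For (i), take $k_0=\lceil4/(\lambda\eta_*)\rceil$. Induction on $k$ then gives

$$e_k\le\frac{\max\{k_0e_0,\ 16C_1\beta/\lambda^2\}}{k+k_0}.$$

This proves (i). ∎

Let $N\ge2$, and let $M$ be the largest power of two not exceeding $\log_2N$. Then $N^{1/(2M-1)}\le4$, and the bound in (i) becomes $C(1/K+\epsilon_N^2)$. For the choice $K=N^2$ made in [1], the total work falls from order $N^4$ to order $N^3\log N$.

## 5 Examples

The two examples below are analytic. Each changes one of the rules of Section 2.2.

### 5.1 Example 1, a joint law that does not depend on the control

The reflected batch uses the current values $\sigma(t_n,u_n)$. Without this information, the choice $M\asymp N$ of [1] cannot be improved uniformly over controls.

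Take (4.3) with $a=0$ and $g(x)=x^2/2$, and fix any batch of size $M$. For a general control $u$,

$$G=u+Su,\qquad S=\frac1M\sum_i\xi^i(\xi^i)^\top .$$

We have $\mathbb ES=\mathrm{Id}$. Since $S$ has rank at most $M$, we also have $\operatorname{tr}S^2\ge(\operatorname{tr}S)^2/M$. Averaging over $u\in\{-1,1\}^N$ gives

$$2^{-N}\sum_u\operatorname{Var}(G)=h\,(\mathbb E\operatorname{tr}S^2-N)\ge\frac NM-1 .$$

So some control has variance at least $N/M-1$. Independent paths give exactly $(N+1)/M$ for each of these controls.

### 5.2 Example 2, an estimator that is not a batch average

Theorem 4.6 concerns the equally weighted average of the sample gradients. If the estimator may also be changed, Lemma 4.3 gives bounded variance with two paths. We use the random choice of level of Rhee and Glynn [19].

Let Assumption 1 hold, with $N\ge2$ and $L=\lceil\log_2N\rceil$. Define $P_j$ as in Section 3, but with $\ell_j=j$, and define $F_j$ as in the proof of Theorem 4.4. Independently of $\xi$, draw $\tau\in\{1,\dots,L\}$ with probabilities $\pi_j$ proportional to $2^{-j/2}$. Set

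$$\hat G=A(\xi)+F_0(\xi)+\pi_\tau^{-1}T_{P_\tau}(\xi).$$

This requires solving (2.1) only along $\xi$ and $\xi-2P_\tau\xi$.

By (4.2), $\mathbb E\,T_{P_j}=\mathbb E\,F_j$, so $\mathbb E\hat G=J_N'(u)$. Lemma 4.3 gives $\mathbb E\|T_{P_j}\|^2\le C2^{-j}$, and hence

$$\operatorname{Var}(\hat G)\le C+C\sum_{j=1}^L\frac{2^{-j}}{\pi_j}\le C .$$

## 6 Conclusion and future outlook

Under Assumption 1, the number of paths needed to keep the worst-case variance below a large fixed constant is as follows.

| Estimator and sampling | Number of paths |
|---|---|
| Batch average, joint law independent of the control | $\Theta(N)$ |
| Batch average, best sampling rule | $\Theta(\log N)$ |
| Batch average, best sampling rule, linear-quadratic problems | $(1+o(1))\log_2\log N$ |
| Reweighted estimator of Example 2 | at most $2$ |

The lower bounds concern one gradient evaluation, not the total complexity of the control problem. Their constant $c$ is very small and has not been optimized, so they are informative only for large $N$.

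Several questions remain open. Our test problems have rapidly oscillating $a$ and $g''$, and classes with more regularity may have smaller exponents. The same may be true of sampling rules that know the drift and the costs. We have not determined the linear-quadratic exponent when $M$ is not the order of a Hadamard matrix. Finally, Proposition 4.1 uses the fact that $\sigma$ does not depend on the state, and we do not know the optimal batch size for state-dependent diffusion.

## 7 Appendix

**Proof of Proposition 4.1.** The sequence $B_n(\xi)$ is a Gaussian martingale with $\mathbb E|B_N|^2\le\Lambda^2$, so Doob's inequality gives $\mathbb E\Gamma^4\le C$. We have

$$X_n-B_n(\xi)=x_0+h\sum_{r<n}b(t_r,X_r,u_r).$$

Gronwall's lemma gives $|X_n|\le C\Gamma$, and then $|Y_n|\le C\Gamma$ by (2.1).

Let $\Pi_\ell v=0$ and put $\varrho=h\sum_{n<N}|B_n(v)|$. Note that $B_N(v)=0$. If $2^\ell\ge N$, then $\mathcal T_\ell=\{0,\dots,N\}$ and $\varrho=0$. Otherwise each block $I$ has $h|I|\le2^{1-\ell}$. Since $B(v)$ vanishes at the start of the block, $|B_n(v)|\le\Lambda(h|I|)^{1/2}|v_I|$ for $n\in I$, where $v_I$ is the restriction of $v$ to $I$. By the Cauchy–Schwarz inequality,

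$$\varrho\le\Lambda\sum_I(h|I|)^{3/2}|v_I|\le\Lambda\,2^{1-\ell}|v| .$$

Let $\delta X_n=X_n(\xi+v)-X_n(\xi)$, and define $\delta Y_n$ in the same way. Then

$$|\delta X_{n+1}-B_{n+1}(v)|\le(1+\Lambda h)\,|\delta X_n-B_n(v)|+\Lambda h\,|B_n(v)| .$$

So $\max_n|\delta X_n-B_n(v)|\le C\varrho$, and therefore $|\delta X_N|+h\sum_{n<N}|\delta X_n|\le C\varrho$.

Finally, $|\delta Y_N|\le\Lambda|\delta X_N|$ and

$$|\delta Y_n|\le(1+\Lambda h)\,|\delta Y_{n+1}|+\Lambda h\,\big(1+|Y_{n+1}(\xi)|\big)\,|\delta X_n| .$$

Gronwall's lemma gives $\max_n|\delta Y_n|\le C\,\Gamma(\xi)\,\varrho$. ∎

**Proof of Proposition 4.2.** (i) We have $\mathbb P(|z|\le t)\le t$. The density of $\alpha z'$ is unimodal and at most $(2\pi)^{-1/2}$. Its reduction modulo $\pi$ therefore has density at most $1/\pi+(2\pi)^{-1/2}<1$. Hence $\mathbb P(|\cos\alpha z'|\le t)\le\pi t$, and a union bound proves (i).

(ii) Let $\phi_D$ be the convolution of $\operatorname{sgn}\sin x$ with the Fejér kernel

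$$\frac1{2\pi D}\,\frac{\sin^2(Dy/2)}{\sin^2(y/2)},\qquad |y|\le\pi .$$

Then $\phi_D$ is a real trigonometric polynomial of degree less than $D$, with $|\phi_D|\le1$. The moduli of its coefficients sum to at most $2D$. The kernel is at most $\pi/(2Dy^2)$, so

$$|\phi_D(x)-\operatorname{sgn}\sin x|\le\frac{2\pi}{D\operatorname{dist}(x,\pi\mathbb Z)} .$$

Take $s=\phi_{D^2}(z/D)\,\phi_D(\alpha z'+\pi/2)$. It has the stated bounds on its size, frequencies and coefficients. Consider the event

$$D^{-1/2}\le|z|\le D,\qquad |\cos\alpha z'|\ge D^{-1/2}.$$

On this event, the two factors of $s$ are within $2\pi D^{-1/2}$ of $\operatorname{sgn}z$ and $\operatorname{sgn}\cos\alpha z'$ respectively. The complement has probability at most $(1+\pi)D^{-1/2}+D^{-2}\le6D^{-1/2}$. Hence

$$\mathbb E|s-\operatorname{sgn}w|\le(4\pi+12)D^{-1/2}\le25D^{-1/2}.$$

This proves (ii). ∎
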